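\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The density of the high temperature convolution: from two symmetric Bernoulli laws to inputs with a logarithmic moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The density of the high-temperature convolution $\oplus_c$ of two symmetric Bernoulli laws was computed in Ref.\ \cite{M22}. We compute the density for every $c>0$ and every pair of distributions with a finite logarithmic moment, neither of which is a point mass. The result holds outside an explicit finite set. If both inputs are two-point laws, with arbitrary weights and positions, the density is expressed by one Gauss hypergeometric function. In all other cases it is a ratio of two non-negative integrals over the means and variances of two Dirichlet processes. For any number of finitely supported inputs, we also find the exponent that decides whether an atom of the classical convolution remains an atom, turns into a divergence of the density, or is smoothed out.
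\end{abstract}

\maketitle

\section{Introduction}
The spectrum of a sum of two large symmetric matrices depends on the relative position of their eigenbases. A random permutation leads to the classical convolution $\mu_A\ast\mu_B$ of the two spectra, and a random rotation to the free convolution $\mu_A\boxplus\mu_B$. Mergny and Potters \cite{MP}, and Benaych-Georges, Cuenca and Gorin \cite{BCG}, joined these operations by a family $\oplus_c$, $c\in(0,\infty)$. It arises when the size $N$ grows and the inverse temperature $\beta$ vanishes with $N\beta/2\to c$. This note is about the density of $\mu_A\oplus_c\mu_B$.

{\bf The high-temperature convolution -}
Throughout, a \emph{distribution} is a probability measure $\mu$ on $\R$ with $\int\log(1+|y|)\,\dd\mu(y)<\infty$. Its \emph{Dirichlet process} \cite{Ferguson} is the random probability measure $P$ whose masses on any finite partition $(I_j)$ follow the Dirichlet law with parameters $(c\mu(I_j))$. The mean and the variance
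\begin{equation}
X:=\int y\,\dd P(y),\qquad V:=\int (y-X)^2\,\dd P(y)
\end{equation}
are almost surely finite. For $z$ in the upper half-plane $\mathbb{C}_+$, the Markov-Krein relation \cite{CR,LR} reads
\begin{equation}
\label{eq:MK}
\E\,(z-X)^{-c}=U_\mu(z):=\exp\Big[-c\int\log(z-y)\,\dd\mu(y)\Big].
\end{equation}
Let $(X_A,V_A)$ and $(X_B,V_B)$ be independent and attached in this way to $\mu_A$ and $\mu_B$. Mergny recently proved \cite[Theorem 1.4]{M26} that there is a unique distribution $\lambda=\mu_A\oplus_c\mu_B$ whose Dirichlet mean has the law of $X_A+X_B$. Its Stieltjes transform $G(z):=\int(z-x)^{-1}\dd\lambda(x)$ is therefore given by
\begin{equation}
\label{eq:UG}
G=-\frac1c\,\frac{U'}{U},\qquad U(z):=U_\lambda(z)=\E\,(z-X_A-X_B)^{-c}.
\end{equation}

{\bf Known densities -}
The proof in Ref.\ \cite{M26} goes through prestarlike functions and gives no expression for the density. The procedure of Ref.\ \cite{MP} recovers it from the boundary values of Eq.\ \eqref{eq:UG}, in a form where even its sign is not visible. This procedure was carried out in closed form in Ref.\ \cite{M22} for $\mu_A=\mu_B=\frac12\delta_{-1/2}+\frac12\delta_{1/2}$. Convolution with the analogue of the Gaussian law can be described by Dyson Brownian motion \cite{NTT}. We know of no earlier formula for general inputs beyond the inversion procedure.

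Our approach is to keep track of the variance $V$, although only the mean enters Eq.\ \eqref{eq:UG}. The law of $V$ was studied in Ref.\ \cite{CM} and linked to two independent copies of $X$ in Ref.\ \cite{EGM}. Transform identities and inversion formulas for the pair $(X,V)$ are the subject of Ref.\ \cite{DF}. We also use two independent copies of the mean.

\section{Main result}
Fix $c>0$. Since convolution with a point mass is a translation, we assume from now on that \emph{no input is a point mass}.

{\bf Expression for the Stieltjes transform and the density -}
For $h>0$ and $v,v'\ge0$, define the elementary function
\begin{equation}
\label{eq:H}
H(h;v,v'):=\frac{1}{\sqrt D}\Big(\frac{S+\sqrt D}{2}\Big)^{1-c},\qquad S:=h+v+v',\quad D:=S^2-4vv',
\end{equation}
and for $z\in\mathbb{C}_+\cup\R$ set
\begin{equation}
Z(z):=\E\,H\big(|z-X_A-X_B|^2;V_A,V_B\big).
\end{equation}
We also need the set
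\begin{equation}
\mathcal E:=\{a+b:\ \mu_A(\{a\})+\mu_B(\{b\})\ge1\}.
\end{equation}
It is finite, because in each such pair one atom has mass in $[1/2,1)$. It is empty if all atoms have mass less than $1/2$.

\medskip\noindent{\bf Theorem 1.} {\it Let $\mu_A,\mu_B$ have a finite logarithmic moment, neither being a point mass.

(i) On $\mathbb{C}_+$ we have $|U|^2=Z$. Hence $G=-c^{-1}\partial_z\log Z$, where $\partial_z$ is the Wirtinger derivative.

(ii) Suppose that the support of $\mu_A$ has at least three points. Then $(X_A,V_A)$ has a density $f_A$, and the restriction of $\mu_A\oplus_c\mu_B$ to $\R\setminus\mathcal E$ equals $\rho(x)\,\dd x$, with}
\begin{equation}
\label{eq:main}
\boxed{\ \rho(x)=\frac{\E\big[V_B^{\,1-c}\,f_A(x-X_B,V_B)\big]}{c\,Z(x)}\ }
\end{equation}

If the support of $\mu_B$ also has at least three points, the numerator takes the symmetric form
\begin{equation}
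\int_\R\dd y\int_0^\infty\dd v\;v^{1-c}f_A(x-y,v)\,f_B(y,v).
\end{equation}
For a finitely supported input, $f_A$ is an integral of the Dirichlet density over a polytope. For $\mu_A=\sum_{i=1}^3p_i\delta_{a_i}$ no integration is left:
\begin{equation}
f_A(y,v)=\frac{\Gamma(c)}{\prod_{i<j}|a_i-a_j|}\prod_{i=1}^3\frac{w_i^{cp_i-1}\one_{w_i>0}}{\Gamma(cp_i)},\qquad w_i=\frac{(y-a_j)(y-a_k)+v}{(a_i-a_j)(a_i-a_k)},
\end{equation}
where $\{i,j,k\}=\{1,2,3\}$.

The shape of Eq.\ \eqref{eq:main} is suggested by a Kac-Rice count of eigenvectors. If $(\mathbf A+\mathbf B)\mathbf e=x\mathbf e$, the spectral measures of $\mathbf A$ and $\mathbf B$ at the unit vector $\mathbf e$ have equal variances, and their means add up to $x$. This picture is not used in the proofs.

{\bf Two-point laws -}
Up to translations and the exchange of $A$ and $B$, the only case not covered by Theorem 1(ii) is
\begin{equation}
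\label{eq:twopt}
\mu_A=(1-p)\delta_0+p\delta_a,\qquad \mu_B=(1-q)\delta_0+q\delta_b,\qquad a,b>0,\quad p,q\in(0,1).
\end{equation}
Put $F(u):={}_2F_1(cp,cq;c;u)$ and $u(z):=ab/((z-a)(z-b))$, and let $\mathrm B_p:=\Gamma(cp)\Gamma(c-cp)/\Gamma(c)$.

\medskip\noindent{\bf Theorem 2.} {\it For the inputs of Eq.\ \eqref{eq:twopt} and $z\in\mathbb{C}_+$, with $u=u(z)$,
\begin{equation}
\label{eq:G2}
G(z)=\frac{1-p-q}{z}+\frac{p}{z-a}+\frac{q}{z-b}+pq\,u\Big(\frac1{z-a}+\frac1{z-b}\Big)\frac{{}_2F_1(cp+1,cq+1;c+1;u)}{F(u)}.
\end{equation}
The convolution equals
\[
(1-p-q)_+\delta_0+(p-q)_+\delta_a+(q-p)_+\delta_b+(p+q-1)_+\delta_{a+b}+\rho(x)\,\dd x .
\]
Here $\rho$ vanishes outside $I:=(0,\min(a,b))\cup(\max(a,b),a+b)$, and on $I$}
\begin{equation}
\label{eq:rho2}
\rho(x)=\frac{|a+b-2x|\;[x(a+b-x)]^{c(1-p-q)-1}\,[(x-a)(x-b)]^{c(p+q)-1}}{c\,(ab)^{c-1}\,\mathrm B_p\mathrm B_q\;|F(u(x)+\ii0^+)|^2}.
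\end{equation}

The result of Ref.\ \cite{M22} is the case $a=b=1$, $p=q=1/2$. After centering, Eq.\ \eqref{eq:rho2} becomes
\begin{equation}
\rho(x)=\frac{2|x|^{2c-1}}{c\,\mathrm B_{1/2}^2\,(1-x^2)\,\big|{}_2F_1(\frac c2,\frac c2;c;x^{-2}+\ii0^+)\big|^2},
\end{equation}
and no value of $c$ requires regularization. At $c=2$ this is $\big[|x|(1-x^2)(\log^2\frac{1-x^2}{x^2}+\pi^2)\big]^{-1}$, as found there. Theorem 2 is also a close relative of the high-temperature Jacobi law of Trinh and Trinh: $F$ is the hypergeometric function in the denominator of their Stieltjes transform \cite[Section 4]{TT}, when their three parameters are $(c(q-p)-1,\,c(1-p-q)-1,\,cp)$.

{\bf Behavior at the classical atoms -}
The density of Ref.\ \cite{M22} diverges at the three atoms of the classical convolution, for every $c$. The next result shows that this is a borderline case.

Let $\mu_1,\dots,\mu_n$ be finitely supported and let $\lambda=\mu_1\oplus_c\cdots\oplus_c\mu_n$, so that $U(z)=\E(z-X_1-\dots-X_n)^{-c}$. For a tuple $\mathbf a=(a_1,\dots,a_n)$ of atoms with masses $p_l=\mu_l(\{a_l\})$, set
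\begin{equation}
\kappa_{\mathbf a}:=c\Big(n-1-\sum_lp_l\Big),\qquad
A_{\mathbf a}:=\Gamma(c)^{n-1}\prod_{l=1}^n\frac{\prod_{y\ne a_l}|a_l-y|^{-c\mu_l(\{y\})}}{\Gamma(cp_l)}.
\end{equation}
With $x_0=\sum_la_l$, let $\delta^+_{\mathbf a}:=\sum_l\mu_l((a_l,\infty))-\lambda((x_0,\infty))$. Define $\delta^-_{\mathbf a}$ in the same way with the open left half-lines.

\medskip\noindent{\bf Theorem 3.} {\it Let $n\ge2$ and let $\mu_1,\dots,\mu_n$ be finitely supported, none being a point mass. Away from the atoms of $\mu_1\ast\cdots\ast\mu_n$, the measure $\lambda$ has a real-analytic density $\rho$. Let $x_0$ be one of these atoms, and let $\kappa$ be the minimum of $\kappa_{\mathbf a}$ over the tuples with sum $x_0$. Then $\lambda(\{x_0\})=(-\kappa/c)_+$, and as $t\downarrow0$:

(a) If $\kappa=0$, then $\rho(x_0+t)+\rho(x_0-t)\sim1/(c\,t\log^2t)$.

(b) If $0<\kappa<1$, then $\rho(x_0\pm t)=(\mathcal A_\pm+o(1))\,t^{\kappa-1}$ with $\mathcal A_++\mathcal A_->0$. Summing over the minimizing tuples,
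\begin{equation}
\label{eq:ampl}
\mathcal A_\pm=\frac{\Gamma(1-\kappa)}{\pi c\,|U(x_0+\ii0^+)|}\sum_{\mathbf a}A_{\mathbf a}\sin(\pi c\,\delta^\pm_{\mathbf a}).
\end{equation}

(c) If $\kappa=1$, then $\rho(x_0\pm t)=O(\log(1/t))$. If $\kappa>1$, then $\rho$ is $C^k$ near $x_0$ for every integer $0\le k<\kappa-1$.}

\medskip
For $n$ symmetric Bernoulli laws, $\kappa=c(n-2)/2$ at every atom of the binomial law $B(n,1/2)$. Thus $n=2$ always falls under (a). For $n\ge3$ there is a transition: the density diverges at all $n+1$ points when $c<2/(n-2)$, and it is continuous on $\R$ when $c>2/(n-2)$.

\section{Derivation of the result}
We first bound the function $H$ and the law of the variance. We then compute $|U|^2$ and obtain the density from its normal derivative on the real axis. Theorem 3 is proved independently, and Theorem 2 comes last.

We write $R=\sqrt V$ and $Q_\eta(x)=\eta/(\pi(x^2+\eta^2))$. Constants $C$ may change from line to line and never depend on $\eta$. We use three standard facts about the Dirichlet process $P$ of $\mu$.
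\begin{enumerate}
\item[(D1)] One has $P=\gamma/\gamma(\R)$ for a random measure $\gamma$ with the following property. For a finite partition into sets $I_j$ of positive $\mu$-mass, the masses $\gamma(I_j)\sim\mathrm{Gamma}(c\mu(I_j))$ and the normalized restrictions of $\gamma$ to the $I_j$ are all independent \cite{Ferguson}.
\item[(D2)] One has $P=\sum_im_i\delta_{\alpha_i}$ with $m_i=\beta_i\prod_{j<i}(1-\beta_j)$, where the $\alpha_i\sim\mu$ and $\beta_i\sim\mathrm{Beta}(1,c)$ are independent. The $m_i$ are almost surely distinct. Given the unordered family of pairs $(m_i,\alpha_i)$, each pair comes first with probability equal to its mass \cite{Sethuraman,Pitman}.
\item[(D3)] If $\inf g>0$ and $\int\log g\,\dd\mu<\infty$, then $\E(\int g\,\dd P)^{-c}=\exp(-c\int\log g\,\dd\mu)$. This is Eq.\ \eqref{eq:MK} for the image of $\mu$ under $-g$, as $z\to0$.
\end{enumerate}

{\bf Computing the kernel -}
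In Eq.\ \eqref{eq:H} take $h=\xi^2+\eta^2$, $v=r^2$ and $v'=s^2$, with $\eta>0$ and $r,s\ge0$. Put $\Delta:=h+(r-s)^2$, so that $D=\Delta\,(S+2rs)$. Differentiation gives
\begin{equation}
\label{eq:k}
k_\eta(\xi,r,s):=-\frac{\partial_\eta H}{2\pi}=\Pi_\eta(\xi,r-s)\,\theta,\qquad
\theta=\frac{2\big(S+(c-1)\sqrt D\big)}{(S+2rs)^{3/2}}\Big(\frac{S+\sqrt D}2\Big)^{1-c}.
\end{equation}
Here $\Pi_\eta(\xi,r-s)=\eta/(2\pi\Delta^{3/2})$ is the Poisson kernel on $\R^2$, and both of its marginals are $Q_\eta$. The function $k_\eta$ is a Poisson kernel of Bessel type, in the spirit of Ref.\ \cite{MS}. For fixed $s>0$,
\begin{equation}
\label{eq:theta0}
\theta\longrightarrow\tfrac12s^{1-2c}\quad\text{as }\Delta\to0.
\end{equation}
Since $\sqrt D\le S$ and $2rs\le S$, we have, with positive constants depending only on $c$,
\begin{equation}
\label{eq:size}
H\asymp S^{1/2-c}\Delta^{-1/2},\qquad k_\eta\asymp\eta\,S^{1/2-c}\Delta^{-3/2}.
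\end{equation}
In particular $H$ decreases with $\eta$. From $S\le2\Delta+3s^2$ we get
\begin{equation}
\label{eq:far}
k_\eta\le C_\epsilon\,\eta\,S^{-1-c}\quad\text{if }\Delta\ge\epsilon^2s^2 .
\end{equation}
If instead $\Delta<s^2/4$, then $S\asymp s^2$. Combining the two regions,
\begin{equation}
\label{eq:kint}
\int_\R k_\eta\,\dd\xi\le C\,s^{1-2c}\,Q_\eta(r-s)\,\one_{|r-s|\le s/2}+C\,\eta\,(\eta+r+s)^{-1-2c}.
\end{equation}

{\bf Controlling the variance -}
Let $\psi(t):=1+|1-t|^{-1/2}$. The first lemma writes the law of $P$ as a mixture of one-parameter families on which $R$ is explicit.

\medskip\noindent{\bf Lemma 1.} {\it Suppose that $\mu$ is not a point mass. Let $\alpha\sim\mu$, let $P'$ be an independent copy of $P$, and set
\[
d=\int(y-\alpha)\,\dd P',\qquad T=\int(y-\alpha)^2\,\dd P',\qquad \sigma=\frac{T}{2|d|},\qquad P_w=(1-w)\delta_\alpha+wP'.
\]
There are a random measure $m$ on $(0,1)$ and a random variable $\Lambda$, both depending only on $c$ and on the masses of $P'$ in (D2), with the following properties.

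(i) $\E\,\Phi(P)=\E\int\Phi(P_w)\,m(\dd w)$ for every measurable $\Phi\ge0$.

(ii) The total mass of $m$ is at most $\Lambda$, and $\Lambda$ has finite moments of all orders.

(iii) If $R(w)$ is the standard deviation of $P_w$, the image of $m$ under $w\mapsto R(w)$ has a density bounded by}
\begin{equation}
\label{eq:Rdens}
\Lambda\,T^{-c}\,r^{2c-1}\,\psi(r/\sigma)\,\one_{r^2\le T}.
\end{equation}

\noindent{\it Proof.} Splitting $\R$ into two intervals of positive mass in (D1) shows that the mean of $P'$ has a density. Hence $0<d^2\le T$ almost surely.

By (D2), $\E\,\Phi(P)=\E[\Phi(P)\,m_1^{-1}\one_{m_1=\max_im_i}]$. Moreover $P=P_w$ with $w=1-m_1$, which has density $cw^{c-1}$ and is independent of $(\alpha,P')$. Let $L$ be the largest of the masses of $P'$ in (D2). Then (i) holds with
\[
m(\dd w)=\frac{c\,w^{c-1}}{1-w}\,\one_{w\le1/(1+L)}\,\dd w ,
\]
and $1-w\ge L/2$ on the support of $m$.

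For $r=R(w)$ we have $r^2=wT-w^2d^2$. This gives
\[
\frac{wTL}{2}\le r^2\le wT,\qquad \Big|\frac{\dd(r^2)}{\dd w}\Big|=T\sqrt{1-r^2/\sigma^2}.
\]
The first relation implies $w^{c-1}\le(2/L)^c(r^2/T)^{c-1}$. Each $r$ has at most two preimages, so Eq.\ \eqref{eq:Rdens} and the bound on the total mass hold with $\Lambda=CL^{-c-1}$.

Finally, if $L<\epsilon\le1/(2k)$, each of the first $k$ variables $\beta_i$ of $P'$ is smaller than $2\epsilon$. So $\Prob(L<\epsilon)\le C_k\epsilon^k$ for every $k$, and $\Lambda$ has all moments. \hfill$\square$

\medskip
In particular $R$ has a density. By Eq.\ \eqref{eq:Rdens} and Minkowski's inequality, for each $1\le p<2$ the $L^p(\R)$ norm of the density of $\log R$ is bounded in terms of $c$ and $p$ only. By Young's inequality, the density of $\log(R_A/R_B)$ is then bounded in each $L^q$, $1\le q<\infty$. H\"older's inequality gives
\begin{equation}
\label{eq:logratio}
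\E\,|\log(R_A/R_B)|^{-\tau}\le C(c,\tau)\qquad(0<\tau<1),
\end{equation}
uniformly over the inputs.

\medskip\noindent{\bf Lemma 2.} {\it Suppose that the support of $\mu$ has at least three points. Then $(X,V)$ has a density. Moreover, each moment of $\ell(g):=\log_+(1/|\int g\,\dd P|)$ is bounded uniformly over monic quadratic polynomials $g$ with real roots.}

\medskip\noindent{\it Proof.} Partition $\R$ into three intervals $I_j$ of positive mass, and condition on the normalized restrictions $P_j$ of $P$. The three points $(\int y\,\dd P_j,\int y^2\dd P_j)$ are not collinear. Otherwise a non-zero polynomial of degree at most two would integrate to zero against each $P_j$, and would have a root in each $I_j$. The point $(X,X^2+V)$ is their convex combination with independent Dirichlet weights, so it has a density.

For the second claim, fix three intervals of positive mass at mutual distances larger than some $2\epsilon>0$. One of them, say $I_0$, is at distance at least $\epsilon$ from both roots of $g$. On $I_0$ the polynomial $g$ has constant sign and $|g|\ge\epsilon^2$. By (D1), $\int g\,\dd\gamma=\gamma(I_0)M+M'$, where $|M|\ge\epsilon^2$ and the Gamma variable $\gamma(I_0)$ is independent of $(M,M')$. Hence $\Prob(|\int g\,\dd\gamma|\le t)\le Ct^{\min(1,c\mu(I_0))}$. We conclude with $\ell(g)\le\log_+\gamma(\R)+\log_+(1/|\int g\,\dd\gamma|)$. \hfill$\square$

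\medskip
{\bf Computing the function $|U|^2$ -}
We prove Theorem 1(i). By \cite[Eq.\ 15.4.18]{DLMF},
\begin{equation}
\label{eq:Hseries}
H=S^{-c}\,{}_2F_1\Big(\frac c2,\frac{c+1}2;c;\frac{4vv'}{S^2}\Big)=\sum_{j\ge0}\frac{(c)_{2j}}{(c)_j\,j!}\,\frac{(vv')^j}{S^{c+2j}}.
\end{equation}
Expand each power of $S=h+v+v'$ for large $h$, and use the Chu-Vandermonde identity in the form
\[
\sum_j\frac1{(c)_j\,j!\,(n-j)!\,(k-j)!}=\frac{(c)_{n+k}}{n!\,k!\,(c)_n(c)_k}.
\]
This gives
\begin{equation}
\label{eq:F4}
H(h;v,v')=\sum_{n,k\ge0}\frac{(c)_{n+k}^2}{n!\,k!\,(c)_n(c)_k}\,\frac{(-v)^n(-v')^k}{h^{c+n+k}}.
\end{equation}

Suppose first that the inputs are compactly supported. Take $z,z'$ real and large, so that all the series below converge absolutely. Applying (D3) to $g(y)=(z-y)(z'-y)$ gives, for either input,
\begin{equation}
\label{eq:twopoint}
U_\mu(z)U_\mu(z')=\E\big[(z-X)(z'-X)+V\big]^{-c}=\E\sum_{k\ge0}\frac{(c)_k}{k!}\frac{(-V)^k}{[(z-X)(z'-X)]^{c+k}}.
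\end{equation}
Let $U_n(z):=\E(z-X_B)^{-c-n}$. Differentiating Eq.\ \eqref{eq:twopoint} for $\mu_B$, $n$ times in each variable, yields
\begin{equation}
\label{eq:Un}
U_n(z)U_n(z')=\E\sum_{k\ge0}\frac{(c)_k\,(c+k)_n^2}{k!\,(c)_n^2}\frac{(-V_B)^k}{[(z-X_B)(z'-X_B)]^{c+k+n}}.
\end{equation}
Now let $Y,Y'$ be independent copies of $X_B$. By Eq.\ \eqref{eq:UG} and Eq.\ \eqref{eq:twopoint} for $\mu_A$,
\[
U(z)U(z')=\E\,U_{\mu_A}(z-Y)U_{\mu_A}(z'-Y')=\E\sum_{n\ge0}\frac{(c)_n}{n!}(-V_A)^n\,U_n(z-X_A)\,U_n(z'-X_A).
\]
Inserting Eq.\ \eqref{eq:Un} reproduces the coefficients of Eq.\ \eqref{eq:F4}. Therefore
\begin{equation}
U(z)U(z')=\E\,H\big((z-X_A-X_B)(z'-X_A-X_B);V_A,V_B\big).
\end{equation}
After multiplication by $(zz')^c$, both sides are convergent power series in $1/z$ and $1/z'$. We may thus set $z'=\bar z$, which gives $|U(z)|^2=Z(z)$ for large $z\in\mathbb{C}_+$. Both sides are real-analytic on $\mathbb{C}_+$, so they agree there.

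For general inputs, take the images of the two Dirichlet processes under $y\mapsto\max(-N,\min(y,N))$. These are the Dirichlet processes of the truncated inputs, which are not point masses for large $N$. Their means and variances converge almost surely, and $U(z)$ converges by bounded convergence. It remains to check that $H$ is uniformly integrable.

Let $\eta=\mathfrak{Im}\,z$. By Eq.\ \eqref{eq:size}, $H\le C\eta^{-2c}(S/\Delta)^{1/2-c}$, which is bounded if $c\ge1/2$. If $c<1/2$, we use
\[
\frac S\Delta\le1+\frac{2rs}{(r-s)^2}\le1+\frac2{\log^2(r/s)}
\]
and Eq.\ \eqref{eq:logratio} with $1-2c<\tau<1$. This proves Theorem 1(i).

{\bf Computing the density -}
We prove Theorem 1(ii). Denote by $W(x)$ the numerator of Eq.\ \eqref{eq:main}. Eq.\ \eqref{eq:MK} for $\lambda$ gives $-\partial_\eta\log|U(x+\ii\eta)|^2=2\pi c\,(Q_\eta\ast\lambda)(x)$. We may differentiate $Z$ under the expectation, because $k_\eta\le CH/\eta$ and $H$ decreases with $\eta$. We obtain the exact identity
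\begin{equation}
\label{eq:exact}
c\,Z(x+\ii\eta)\,(Q_\eta\ast\lambda)(x)=W_\eta(x):=\E\,k_\eta(x-X_A-X_B,R_A,R_B).
\end{equation}
Let $\eta\to0$ along $1,\frac12,\frac13,\dots$ We claim that
\begin{equation}
\label{eq:L1}
W_\eta\longrightarrow W\quad\text{in }L^1(K),\text{ for every compact }K\subset\R\setminus\mathcal E .
\end{equation}
The theorem follows from this claim. By monotone convergence, $1/Z(x+\ii\eta)$ decreases to $1/Z(x)$, and it is bounded by the continuous function $1/Z(x+\ii)$. So $Q_\eta\ast\lambda\to W/(cZ)$ in $L^1(K)$, while $Q_\eta\ast\lambda\to\lambda$ weakly.

To prove the claim, write $W_\eta(x)=\E\,\Psi_\eta(x-X_B,R_B)$ with $\Psi_\eta(x,s):=\E\,k_\eta(x-X_A,R_A,s)$.

\emph{Step 1: the limit for fixed $s$.} Let $\varphi(x,r)=2rf_A(x,r^2)\one_{r>0}$ be the density of $(X_A,R_A)$. The map $r\mapsto\varphi(\cdot,r)$ is integrable with values in $L^1(\R)$, so almost every $s>0$ is a Lebesgue point of it. At such a point,
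\[
\|(\Pi_\eta\ast\varphi)(\cdot,s)-\varphi(\cdot,s)\|_1\le\int Q_\eta(r-s)\,\|\varphi(\cdot,r)-\varphi(\cdot,s)\|_1\,\dd r+\|Q_\eta\ast\varphi(\cdot,s)-\varphi(\cdot,s)\|_1\longrightarrow0 .
\]
We compare $k_\eta$ with $\frac12s^{1-2c}\Pi_\eta$. On $\{\Delta<\epsilon^2s^2\}$ their ratio tends uniformly to $1$ as $\epsilon\to0$, by Eq.\ \eqref{eq:theta0}. On the complement, the $\xi$-integrals of both are $O(\eta)$ uniformly in $r$, by Eq.\ \eqref{eq:far} and the formula for $\Pi_\eta$. Letting $\eta\to0$ and then $\epsilon\to0$ gives
\begin{equation}
\Psi_\eta(\cdot,s)\longrightarrow\tfrac12s^{1-2c}\varphi(\cdot,s)=s^{2-2c}f_A(\cdot,s^2)\quad\text{in }L^1(\R).
\end{equation}
Since $R_B$ has a density, this holds almost surely at $s=R_B$. By dominated convergence, Eq.\ \eqref{eq:L1} follows once we show that $\E\sup_\eta\int_K\Psi_\eta(x-X_B,R_B)\,\dd x<\infty$.

Apply Lemma 1 independently to the two inputs, and let $X(w)=\alpha+wd$ be the mean of $P_w$. The last expectation is at most $\E\,\mathcal J$, where
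\[
\mathcal J:=\int m_B(\dd w')\,\sup_\eta\int m_A(\dd w)\int_K\dd x\;k_\eta\big(x-X_A(w)-X_B(w'),R_A(w),R_B(w')\big).
\]

\emph{Step 2: a bound on $\mathcal J$.} We first show that for all $s,\eta>0$,
\begin{equation}
\label{eq:max}
\int m_A(\dd w)\int_\R k_\eta(\xi,R_A(w),s)\,\dd\xi\le C\Lambda_A\,(T_A+s^2)^{-c}\,\psi(s/\sigma_A).
\end{equation}
If $s^2>4T_A$, the first term of Eq.\ \eqref{eq:kint} vanishes because $R_A(w)^2\le T_A$. The second term is at most $Cs^{-2c}$, and Eq.\ \eqref{eq:max} follows.

If $s^2\le4T_A$, we integrate Eq.\ \eqref{eq:kint} against Eq.\ \eqref{eq:Rdens}. The first term contributes at most $C\Lambda_AT_A^{-c}\psi(s/\sigma_A)$, since $Q_\eta\ast|\cdot|^{-1/2}\le C|\cdot|^{-1/2}$. The second contributes $C\Lambda_AT_A^{-c}$ times
\[
\int_0^\infty\eta\,(\eta+r)^{-1-2c}\,r^{2c-1}\,\psi(r/\sigma_A)\,\dd r\le C .
\]
For this last bound, use $\psi\le3$ where $|r/\sigma_A-1|\ge1/2$, and $\eta(\eta+r)^{-1-2c}r^{2c-1}\le1/r$ elsewhere. This proves Eq.\ \eqref{eq:max}.

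Using Eq.\ \eqref{eq:Rdens} for $B$, we deduce
\[
\mathcal J\le C\Lambda_A\Lambda_B\int_0^{\sqrt{T_B}}\frac{(s^2/T_B)^c}{(T_A+s^2)^c}\,\psi(s/\sigma_A)\,\psi(s/\sigma_B)\,\frac{\dd s}s .
\]
On any interval $[s_0,2s_0]$, the integral of $\psi(s/\sigma_A)\psi(s/\sigma_B)\,\dd s/s$ is at most $C\mathcal L$, where $\mathcal L:=1+\log_+(1/|1-\sigma_B/\sigma_A|)$. Summing over dyadic intervals,
\[
\mathcal J\le C\Lambda_A\Lambda_B\,\mathcal L\sum_{j\ge0}(T_B+4^jT_A)^{-c}\le C\Lambda_A\Lambda_B\,\mathcal L\;\frac{1+\log_+(T_B/T_A)}{(T_A+T_B)^c}.
\]
We control the logarithms by Lemma 2, applied to $P'_A$ and to
\[
g_0(y)=(y-\alpha_A)^2,\qquad g_\pm(y)=(y-\alpha_A)(y-\alpha_A\pm2\sigma_B).
\]
These polynomials are independent of $P_A'$. Since $|1-\sigma_B/\sigma_A|=\big|T_A-2\sigma_B|d_A|\big|/T_A$, we have
\[
\mathcal L\le1+\log_+T_A+\ell(g_+)+\ell(g_-),\qquad \log_+(T_B/T_A)\le\log_+T_B+\ell(g_0).
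\]
When $T_A+T_B$ is large, the factors $\log_+T_A$ and $\log_+T_B$ are absorbed by $(T_A+T_B)^{-c}$. Hence
\begin{equation}
\label{eq:Jbound}
\mathcal J\le\Xi\,\max\big(1,(T_A+T_B)^{-c}\big),
\end{equation}
where each conditional moment of $\Xi$ given $(\alpha_A,\alpha_B)$ is bounded by a constant.

\emph{Step 3: use of $K\cap\mathcal E=\emptyset$.} Choose $\delta>0$ so that the closed $2\delta$-neighborhood $K'$ of $K$ avoids $\mathcal E$. We distinguish three events.

If $T_A+T_B\ge\delta^2/2$, then $\mathcal J\le C\,\Xi$.

Suppose that $T_A+T_B<\delta^2/2$ and $\alpha_A+\alpha_B\notin K'$. Since $|X(w)-\alpha|\le\sqrt T$, the first argument of $k_\eta$ in $\mathcal J$ satisfies $|\xi|\ge\delta$. Thus $\delta^2\le h\le\Delta\le S\le2h$, and $k_\eta\le C$ by Eq.\ \eqref{eq:size}. So $\mathcal J\le C\Lambda_A\Lambda_B$.

There remains the event $\alpha_A+\alpha_B\in K'$. There is an $\epsilon>0$ such that
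\begin{equation}
\label{eq:compact}
\mu_A([a-\epsilon,a+\epsilon])+\mu_B([b-\epsilon,b+\epsilon])\le1-\epsilon\qquad\text{whenever }a+b\in K'.
\end{equation}
Indeed, a sequence of counterexamples with $\epsilon\to0$ must be bounded, since both masses tend to zero when $|a|\to\infty$. A limit point would then give an element of $\mathcal E\cap K'$.

Given $\alpha$, we have $T\ge\epsilon^2P'(\{|y-\alpha|>\epsilon\})$. The last factor follows the law $\mathrm{Beta}(\nu,c-\nu)$ with $\nu=c\,\mu(\{|y-\alpha|>\epsilon\})$, and equals $1$ if $\nu=c$. Such a variable is below $t$ with probability at most $Ct^\nu$, uniformly in $\nu\in(0,c]$. By independence and Eq.\ \eqref{eq:compact},
\[
\Prob(T_A+T_B<t\mid\alpha_A,\alpha_B)\le C\,t^{c(1+\epsilon)}\qquad(0<t\le1)
\]
on our event. So $(T_A+T_B)^{-c}$ has a bounded conditional moment of order $1+\epsilon/2$, and H\"older's inequality applies to Eq.\ \eqref{eq:Jbound}.

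Altogether $\E\,\mathcal J<\infty$. This proves Eq.\ \eqref{eq:L1}, and Theorem 1. \hfill$\square$

{\bf Computing the singularities -}
We prove Theorem 3. With $\phi_l(t):=\E\,\ee^{-\ii tX_l}$ and principal powers, the Gamma integral gives
\begin{equation}
\label{eq:Fourier}
U(z)=\frac1{\Gamma(c)}\int_0^\infty\ee^{\ii tz}\,(-\ii t)^c\prod_l\phi_l(t)\,\frac{\dd t}t\qquad(z\in\mathbb{C}_+).
\end{equation}
For a single input $\mu=\sum_ip_i\delta_{a_i}$, Fourier inversion of the same formula yields, for $t>0$,
\[
\frac{(-\ii t)^c\,\phi(t)}{t\,\Gamma(c)}=\frac1{2\pi}\int_{\R+\ii}\ee^{-\ii tz}\prod_i(z-a_i)^{-cp_i}\,\dd z ,
\]
the integral being a symmetric limit. Contour formulas of this kind appear in Refs.\ \cite{MP,Zhang}.

Continue the integrand to the plane cut along the half-lines $a_i-\ii[0,\infty)$. By Jordan's lemma, the contour can be replaced by one loop around each cut. Watson's lemma for loop integrals \cite[\S2.4(i)]{DLMF} gives
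\begin{equation}
\phi(t)=\sum_i\ee^{-\ii ta_i}\,\frac{\Gamma(c)}{\Gamma(cp_i)}\,\ee^{-\ii\pi c\mu((a_i,\infty))}\prod_{k\ne i}|a_i-a_k|^{-cp_k}\;(-\ii t)^{-c(1-p_i)}\big(1+O(1/t)\big).
\end{equation}
Each error term is holomorphic for $\mathfrak{Re}\,t>0$, and the estimate is uniform for $|t|\ge1$, $|\arg t|\le\pi/4$. Set $C_{\mathbf a}:=A_{\mathbf a}\exp[-\ii\pi c\sum_l\mu_l((a_l,\infty))]$. Up to an entire function, Eq.\ \eqref{eq:Fourier} becomes
\begin{equation}
\label{eq:expansion}
\sum_{\mathbf a}C_{\mathbf a}\int_1^\infty\ee^{\ii t(z-\sum_la_l)}\,(-\ii t)^{-\kappa_{\mathbf a}}\big(1+O(1/t)\big)\frac{\dd t}t .
\end{equation}
Rotate the path in each term to $1+\ee^{\pm\ii\pi/4}[0,\infty)$, with the sign of $\mathfrak{Re}(z-\sum_l a_l)$. This continues $U$ analytically across every real point that is not a sum of atoms. By Eq.\ \eqref{eq:MK}, $|U(x+\ii\eta)|\ge|U(x+\ii)|>0$ for $\eta\le1$, so no boundary value of $U$ vanishes. Hence $G$ continues as well, and at these points $\lambda$ has the real-analytic density
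\begin{equation}
\label{eq:Plemelj}
\rho(x)=\frac1{\pi c}\,\mathfrak{Im}\,\frac{U'}{U}(x+\ii0^+).
\end{equation}

Now let $\zeta=z-x_0$ tend to $0$ in the closed upper half-plane, and let $C_0$ be the sum of the $C_{\mathbf a}$ over the minimizing tuples. Define $I_s(\zeta):=\int_1^\infty\ee^{\ii t\zeta}(-\ii t)^{-s}\,\dd t/t$. Then $I_s'=-I_{s-1}$. Up to entire functions, $I_s=\Gamma(-s)\zeta^s$ for $s<0$ and $I_0=-\log\zeta$.

By Eq.\ \eqref{eq:expansion}, $U$ is the sum of $C_0I_\kappa(\zeta)$, a function analytic at $x_0$, and a remainder $\int_1^\infty\ee^{\ii t\zeta}\,O(t^{-\kappa-\epsilon})\,\dd t/t$ for some small $\epsilon>0$. On the rotated path, $|\ee^{\ii t\zeta}|\le\ee^{-|\zeta||t-1|/\sqrt2}$. So an integral of this form with $O(t^{-s})$ is $O(|\zeta|^s)$ if $s<0$, and is continuous at $\zeta=0$ if $s>0$. This controls the remainder and its derivatives.

\emph{The case $\kappa\le0$.} We first check that $C_0\ne0$. Two distinct tuples with the same sum differ in at least two coordinates. The quantity $(1-p_l)+(1-p'_l)$ is at least $1$ in those coordinates and positive in the others. Hence $\kappa_{\mathbf a}+\kappa_{\mathbf a'}\ge0$, and equality requires $n=2$ and two two-point laws. So the minimizer is unique, except possibly in that situation with $\kappa=0$. There the two upper atoms have equal masses, so the two coefficients $C_{\mathbf a}$ have the same phase. In all cases $C_0\ne0$.

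If $\kappa<0$, it follows that $\zeta G\to-\kappa/c$, which is the mass of $\lambda$ at $x_0$. If $\kappa=0$, there is a constant $u_0$ such that
\[
\frac{U'}{U}=\frac1{\zeta\,(\log\zeta+u_0+o(1))}+O(|\zeta|^{\epsilon-1}).
\]
Then $\zeta G\to0$ and there is no atom. The imaginary part is $(-\mathfrak{Im}\,u_0+o(1))/(t\log^2t)$ at $\zeta=t$, and $(\pi+\mathfrak{Im}\,u_0+o(1))/(t\log^2t)$ at $\zeta=-t$. Adding the two proves (a).

\emph{The case $\kappa>0$.} Now $U$ is continuous and non-zero at $x_0$. By Eq.\ \eqref{eq:MK} there is no atom at $x_0$, and $U(x_0)=|U(x_0)|\,\ee^{-\ii\pi c\lambda((x_0,\infty))}$. The derivatives of $U$ of order less than $\kappa$ are continuous at $x_0$, and $U'=O(\log(1/|\zeta|))$ if $\kappa=1$. This proves (c).

If $\kappa<1$, then $U'=-C_0\Gamma(1-\kappa)\zeta^{\kappa-1}+o(|\zeta|^{\kappa-1})$. Each minimizing tuple satisfies $c(\delta^+_{\mathbf a}+\delta^-_{\mathbf a})=\kappa$. Inserting $\zeta=\pm t$ in Eq.\ \eqref{eq:Plemelj} gives Eq.\ \eqref{eq:ampl}.

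It remains to prove $\mathcal A_++\mathcal A_->0$. It is enough to show that $c\delta^+_{\mathbf a}\in[0,\kappa]$ for each minimizing $\mathbf a$, since then $\sin(\pi c\delta_{\mathbf a}^+)+\sin(\pi c\delta_{\mathbf a}^-)>0$. The support of $\lambda$ lies in the sum of the convex hulls of the supports of the inputs \cite[Proposition 3.5]{M26}. Its moments, read from the expansion of $\log U$ at infinity, are continuous in $c$ and in the positions of the atoms. As $\lambda(\{x_0\})=0$, the number $\lambda((x_0,\infty))$ is continuous in these parameters too.

Suppose first that $\mathbf a$ is the only tuple with sum $x_0$. Since $\rho\ge0$, Eq.\ \eqref{eq:ampl} forces both sines to be non-negative. This means $c\delta^+_{\mathbf a}\in[0,\kappa]+2\mathbb Z$. The same holds for every smaller value of $c$, with the corresponding $\kappa$, and $c\delta_{\mathbf a}^+\to0$ as $c\to0$. By continuity, $c\delta^+_{\mathbf a}\in[0,\kappa]$.

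In general, move the atoms other than $a_1,\dots,a_n$ by small generic amounts. Then $\mathbf a$ becomes the only tuple with sum $x_0$, and we pass to the limit. This proves Theorem 3. \hfill$\square$

{\bf Computing the two-point case -}
We prove Theorem 2. Here $X_A/a\sim\mathrm{Beta}(cp,c-cp)$ and $V_A=X_A(a-X_A)$, and similarly for $B$. For real $z>a+b$,
\[
U(z)=\E\,U_{\mu_A}(z-X_B)=\frac1{\mathrm B_q}\int_0^1\frac{t^{cq-1}(1-t)^{c-cq-1}\,\dd t}{(z-bt)^{c-cp}\,(z-a-bt)^{cp}}.
\]
Substitute $t=zs/(z-b+bs)$. The powers of $z-b+bs$ cancel, and Euler's integral for ${}_2F_1$ leaves
\begin{equation}
\label{eq:U2}
U(z)=z^{c(p+q-1)}(z-a)^{-cp}(z-b)^{-cq}\,F(u(z)).
\end{equation}
This extends to $\mathbb{C}_+$, where $u(z)\notin[0,\infty)$. Its logarithmic derivative gives Eq.\ \eqref{eq:G2}.

Theorem 3 gives the atoms. It also shows that, away from $\{0,a,b,a+b\}$, there is a continuous density. By Eq.\ \eqref{eq:exact}, this density is $\lim_\eta W_\eta(x)/(c|U(x+\ii0^+)|^2)$.

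Fix such an $x$, and consider on $[0,a]\times[0,b]$ the continuous map $(X_A,X_B)\mapsto(x-X_A-X_B,R_A-R_B)$. Outside any neighborhood of its zeros, $k_\eta=O(\eta)$ uniformly, by Eq.\ \eqref{eq:size}. A zero satisfies $X_A+X_B=x$ and $(a-x)X_A=(b-x)X_B$. Put $J=a+b-2x$. There is no solution if $J=0$, and otherwise
\[
X_A=\frac{x(b-x)}J,\quad a-X_A=\frac{(a-x)(a+b-x)}J,\quad X_B=\frac{x(a-x)}J,\quad b-X_B=\frac{(b-x)(a+b-x)}J .
\]
The common value of the variances is $v=x(a-x)(b-x)(a+b-x)/J^2$. The point lies in the rectangle exactly when $v>0$, that is, when $x\in I$. So $\rho=0$ outside $I$.

For $x\in I$ the zero is interior, and the Jacobian there has modulus $|J|/(2\sqrt v)\ne0$. Let $b_A,b_B$ be the densities of $X_A,X_B$ at this point. Since $\Pi_\eta$ is an approximate identity, Eqs.\ \eqref{eq:k} and \eqref{eq:theta0} give
\[
\lim_{\eta\to0}W_\eta(x)=\frac{v^{1-c}\,b_Ab_B}{|J|}=\frac{|J|\;x^{c(p+q-1)-1}\,|x-a|^{c(q-p)-1}\,|x-b|^{c(p-q)-1}\,(a+b-x)^{c(1-p-q)-1}}{(ab)^{c-1}\,\mathrm B_p\mathrm B_q}.
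\]
Dividing by $c|U|^2$, taken from Eq.\ \eqref{eq:U2}, gives Eq.\ \eqref{eq:rho2}. The side from which $u(z)$ approaches the cut does not matter, because the two boundary values of $F$ are complex conjugates. \hfill$\square$

\section{Conclusion}
Theorems 1 and 2 give the density of $\mu_A\oplus_c\mu_B$ outside the finite set $\mathcal E$, for every $c>0$ and all inputs with a logarithmic moment that are not point masses. The numerator is the overlap of the two mean-variance laws at equal variance, and the denominator is the average of one elementary function. For finitely supported inputs, Theorem 3 identifies the divergences found in Ref.\ \cite{M22} as the critical case $\kappa=0$, which separates atoms from power laws. We have computed the masses at the points of $\mathcal E$ only for finitely supported inputs, and at the threshold $\kappa=1$ we have proved only an upper bound on the density.

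\end{document}
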